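\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem 1 (restated)}
\newcommand{\E}{\mathbb{E}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Reweighting Tokens for a Short Proof of\\ Generalization Bounds on Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Language models are trained on long sequences of dependent tokens. Lotfi et al.\ (2024) prove a generalization bound in which every token counts as a data point. Their proof invokes the sharp form of Azuma's inequality, which in turn rests on Hoeffding's lemma. In this work, we prove the same bound, with the same constant, using neither result. We multiply each next-token probability by a quadratic function of the loss and renormalize. A sequence that violates the bound becomes much more likely under the new distribution, so such sequences must be rare under the old one. The only calculus is one derivative, which verifies a scalar inequality of Delyon. We also show that the bound can fail when its average loss range depends on the sampled contexts, and the same short argument gives a corrected bound for that case.
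\end{abstract}

\section{Introduction}

Compression bounds guarantee that a model generalizes when its description is short compared with its training set. For language models, it therefore matters whether the training set is counted in documents or in tokens. Lotfi, Kuang, Amos, Goldblum, Finzi and Wilson \cite[Theorem~1]{lotfi} show that tokens may be counted despite their dependence, and they obtain non-vacuous bounds for models with up to 70 billion parameters.

Their proof is a union bound over applications of Azuma's inequality \cite{azuma,hoeffding}, and the work lies inside that citation. Written out, the argument centers the losses, bounds their conditional moment generating functions by Hoeffding's lemma, iterates this bound along the sequence, and applies Markov's inequality. Hoeffding's lemma is the substantial step. Its easy symmetric case, based on $\cosh t\le e^{t^2/2}$, does not suffice here, since it would double the complexity term.

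We give a proof that does not need this step. Our contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:bound} and Appendix~\ref{app:main}, we prove the token-level bound from first principles by reweighting tokens with the polynomial $1+y+y^2/3$. No moment generating function is estimated and no outside result is invoked.
\item In Section~\ref{sec:why}, we explain why this weight gives the exact constant, and we compare the argument with the existing complete proofs.
\item In Section~\ref{sec:smoothing}, we treat loss ranges whose root mean square is random. The original inequality is false in that generality, but it holds after a small correction.
\end{itemize}

\section{Related Work}

\textbf{Non-IID generalization bounds.}
Chugg et al.\ \cite{chugg} derive many PAC-Bayes bounds for dependent data from supermartingales, building on Howard et al.\ \cite{howard}. To reach a bound of Hoeffding's type, these frameworks take the exponential moment estimate as an input. Finzi et al.\ \cite{finzi} prove a different, variance-sensitive token-level bound. They measure the loss from a predictable reference value and pay for a grid of tuning parameters, and both devices have counterparts below.

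\textbf{Proofs of Hoeffding's inequality.}
The simplest complete proofs we know obtain Hoeffding's lemma by reduction to a two-point law \cite{hoeffding,raginsky} or by bounding the variance of an exponentially tilted law \cite[Lemma~2.2]{blm}. Vovk's betting proof \cite{vovk} retains the two-point calculation; see also Clerico \cite{clerico} on linear bets that dominate exponential ones. Showing that an event is rare by exhibiting a distribution that favors it is a classical method. It appears as Barron's no-hypercompression inequality \cite{grunwald}, as the likelihood ratio method \cite{chen}, and as the encoding argument \cite{morin,mulzer}. Our final summation is an instance of it.

\textbf{Quadratic bounds on the exponential.}
The inequality $e^{y-y^2/6}\le 1+y+y^2/3$ is due to Delyon \cite{delyon}, whose work is the closest to ours. He applies it to centered martingale increments to obtain self-normalized bounds. Our observation is that it gives Hoeffding's constant at once when applied to \emph{uncentered} losses, measured from the midpoint of their range. We know of no earlier source for this use. A well-known proof of Pinsker's inequality \cite[Lemma~2.5]{tsybakov} similarly draws a sharp constant from one pointwise inequality.

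\section{Background}

We first fix the setting of \cite{lotfi} and some notation. Throughout, $\log$ is the natural logarithm.

\textbf{Data and hypotheses.}
A sequence $x=(x_1,\dots,x_m)$ over a vocabulary of size $V$ is drawn from an arbitrary distribution $p(x)=\prod_i p(x_i|x_{<i})$. We only consider sequences with $p(x)>0$. We write $\E_i$ for the average over the $i$th token under $p(\cdot|x_{<i})$, with the context $x_{<i}$ held fixed. Models $h$ belong to a countable class $\mathcal H$. The prior $P$ is chosen independently of $x$ and satisfies $\sum_hP(h)\le1$. Models with $P(h)=0$ receive no guarantee and are discarded.

\textbf{Token-level risk.}
The loss of $h$ at position $i$ and its generalization gap are
\[
R_i=-\log_2p_h(x_i|x_{<i}),\qquad G=\frac1m\sum_{i=1}^m(\E_iR_i-R_i).
\]

\textbf{Bounded losses.}
We assume that, whichever token occurs at position $i$,
\begin{equation}\label{eq:range}
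R_i\in[a_i,\,a_i+\Delta_i],\qquad\text{and we set}\qquad \hat\Delta=\sqrt{\frac1m\sum_{i=1}^m\Delta_i^2}.
\end{equation}
The numbers $a_i$ and $\Delta_i$ may depend on $h$ and on $x_{<i}$. In \cite{lotfi} the lower endpoints share one value $a$.

\textbf{Prediction smoothing.}
Mixing a model with the uniform distribution, with mixing weight $\alpha\in(0,1]$, ensures \eqref{eq:range} with $\Delta_i=\log_2(1+(1-\alpha)V/\alpha)$.

\section{Token-Level Generalization Bounds by Reweighting}

We state the bound, describe the idea of its proof, and then turn to smoothing that varies with the context.

\subsection{The Non-IID Token-Level Bound}\label{sec:bound}

\begin{theorem}[Lotfi et al.\ \cite{lotfi}]\label{thm:main}
Let $\delta\in(0,1)$. Assume \eqref{eq:range}, with $\hat\Delta$ nonrandom for each fixed $h$. Outside an event of probability at most $\delta$, every $h\in\mathcal H$ satisfies
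\begin{equation}\label{eq:main}
\frac1m\sum_{i=1}^m\E[-\log_2p_h(X_i|x_{<i})\,|\,x_{<i}]
\le-\frac1m\log_2p_h(x)+\hat\Delta\sqrt{\frac{\log1/P(h)+\log1/\delta}{2m}},
\end{equation}
where $X_i\sim p(\cdot|x_{<i})$.
\end{theorem}

Appendix~\ref{app:main} contains a sketch followed by the complete proof.

The bound is simultaneous in $h$, so it covers a model trained on $x$ and ranges that depend on that model. The requirement that $\hat\Delta$ be nonrandom for fixed $h$ is implicit in \cite{lotfi}, whose proof bounds a probability by $\exp(-2mt^2/\hat\Delta^2)$. Proposition~\ref{prop:counter} shows that it cannot be dropped. Our proof uses nothing about the loss beyond \eqref{eq:range}, so it also covers the Top-$k$ errors studied in \cite{lotfi}.

\subsection{A Quadratic Weight Gives the Exact Constant}\label{sec:why}

\textbf{Choice of weight.}
Give each candidate token a score $Y\in[-t,t]$ that is high when its loss is low, and multiply its probability by $w(Y)/\E w(Y)$. The classical argument corresponds to $w(y)=e^y$, and it needs Hoeffding's lemma to control the normalizer. We take $w(y)=1+y+y^2/3$, whose normalizer is simply $1+\E Y+\E Y^2/3$. Then
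\[
\log w(Y)\ge Y-\frac{t^2}6,\qquad \log\E w(Y)\le\E Y+\frac{t^2}3,
\]
by Delyon's inequality and by $\log(1+u)\le u$, respectively. Subtracting gives $Y-\E Y-t^2/2$. The normalization thus centers the score, and Hoeffding's constant arises as $\frac16+\frac13=\frac12$.

The coefficient $\frac13$ can be found from the expansion
\[
\log(1+y+by^2)=y-(\tfrac12-b)y^2+(\tfrac13-b)y^3+O(y^4).
\]
The first two terms can be a lower bound on both sides of zero only if the cubic term vanishes.

\textbf{Midpoint vs.\ mean.}
It matters that the score is measured from the midpoint. For a centered increment $Z$ with range $\Delta$, Delyon's inequality gives the variance term $(Z^2+2\E Z^2)/3$. For a skewed two-point law this can be arbitrarily close to $\Delta^2/3$, whereas \eqref{eq:main} requires $\Delta^2/4$. The squared distance from the midpoint never exceeds $\Delta^2/4$.

\textbf{Comparison with existing proofs.}
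Table~\ref{tab:compare} lists what each proof must establish for a single token once citations are unfolded. The existing proofs carry out a second-order analysis of a family of functions indexed by the distribution of the loss. Ours reads off the sign of $y^3$. The remaining steps are standard in substance: our parameter $\lambda$ is the usual Chernoff choice, and one summation does the work of iterated conditioning, Markov's inequality and the union bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{L{2.5cm}|L{3.6cm}|L{3.6cm}|L{3.1cm}}
 & Two-point proof \cite{hoeffding,vovk} & Tilting proof \cite{blm} & This work\\
\midrule
Function studied & $\log(1-\mu+\mu e^{\lambda})$, for every mean $\mu$ & $\log\E e^{\lambda Z}$, for every law of $Z$ & $w(y)e^{y^2/6-y}$, with no parameter\\
\midrule
Derivatives & two & two, under the expectation & one\\
\midrule
Other steps & reduce to two points by convexity; bound the second derivative by $u(1-u)\le\frac14$; apply Taylor's theorem & identify the second derivative as a tilted variance; bound it by the distance to the midpoint; apply Taylor's theorem & use $\log(1+u)\le u$; bound the distance to the midpoint\\
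\end{tabular}
\caption{\textbf{The single-token estimate in three complete proofs of Theorem~\ref{thm:main}.} All three give the same constant.}
\label{tab:compare}
\end{table}

\subsection{Context-Dependent Prediction Smoothing}\label{sec:smoothing}

In \cite[Section~4.4]{lotfi}, the smoothing weight $\alpha$ is a function of the context, so $\hat\Delta$ is random even for fixed $h$. Random variance terms are known to require care in martingale bounds \cite{howard}. Here a version of the gambler's doubling strategy shows that the observed $\hat\Delta$ cannot simply be substituted into \eqref{eq:main}.

\begin{proposition}\label{prop:counter}
Let $\delta,\eta\in(0,1)$, and let the tokens be independent fair bits. There are a length $m$ and a single model $h$, with $P(h)=1$, such that \eqref{eq:range} holds with $a_i=0$ and context-dependent $\Delta_i$, but \eqref{eq:main} fails with probability at least $1-\eta$.
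\end{proposition}

The usual remedy applies: round $\hat\Delta$ up and pay for describing the rounded value.

\begin{theorem}\label{thm:random}
Fix $\delta\in(0,1)$ and $\varepsilon>0$. Assume \eqref{eq:range}, with $\hat\Delta$ possibly random, and put $k=\lfloor\hat\Delta/\varepsilon\rfloor+1$. Outside an event of probability at most $\delta$, every $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:random}
G\le(\hat\Delta+\varepsilon)\sqrt{\frac{\log1/P(h)+\log1/\delta+\log(k(k+1))}{2m}}.
\end{equation}
\end{theorem}

Both statements are proved in Appendix~\ref{app:random}. The correction is small at the scale of \cite{lotfi}. Suppose that $m\ge9\cdot10^9$, that $\hat\Delta<100$, and that the square root in \eqref{eq:main} is at most $1$. With $\varepsilon=10^{-3}$, the bound grows by at most
\[
\varepsilon+(\hat\Delta+\varepsilon)\sqrt{\frac{\log(k(k+1))}{2m}}<0.005\quad\text{bits per token}.
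\]

\section{Conclusion}

The token-level bound of Lotfi et al.\ follows from one scalar inequality and the fact that probabilities sum to one. A quadratic weight has an explicit normalizer, which removes the need for Hoeffding's lemma without changing the constant. The same reweighting handles context-dependent smoothing, where some correction is necessary and a small one suffices.

\appendix

\section{Token-Level Reweighting Argument}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{restated}
Assume \eqref{eq:range}, with $\hat\Delta$ nonrandom for each fixed $h$, and define $s=s(h)>0$ by $e^{-2ms^2}=\delta P(h)$. The probability that $G>\hat\Delta s$ for some $h\in\mathcal H$ is at most $\delta$.
\end{restated}

\textit{Proof sketch.} There are three steps:
\begin{itemize}
\item For each $h$, reweight $p$ toward tokens of low loss to obtain a distribution $q_h$.
\item Check that $p(x)<\delta P(h)q_h(x)$ whenever $h$ violates the bound on $x$.
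\item Sum over $x$ and $h$.
\end{itemize}

\begin{proof}
Let $w(y)=1+y+y^2/3$. The function $w(y)e^{y^2/6-y}$ has derivative $\frac19y^3e^{y^2/6-y}$, so it is smallest at $y=0$, where it equals $1$. Hence
\begin{equation}\label{eq:scalar}
w(y)\ge e^{y-y^2/6}>0\qquad\text{for all real }y.
\end{equation}

Fix $h$ with $\hat\Delta>0$; if $\hat\Delta=0$, then $G=0$ and $h$ never violates the bound. Put $\lambda=4s/\hat\Delta$ and define
\begin{equation}\label{eq:q}
Y_i=\lambda\Big(a_i+\frac{\Delta_i}2-R_i\Big),\qquad
q_h(x_i|x_{<i})=p(x_i|x_{<i})\,\frac{w(Y_i)}{\E_iw(Y_i)}.
\end{equation}
These next-token probabilities sum to one, so their product $q_h(x)$ is a distribution on sequences. Apply \eqref{eq:scalar} to each numerator and $\log(1+u)\le u$ to each denominator. Since $Y_i^2\le\lambda^2\Delta_i^2/4$ for every token,
\begin{equation}\label{eq:ratio}
\log\frac{q_h(x)}{p(x)}
\ge\sum_{i=1}^m\Big(Y_i-\frac{Y_i^2}6-\E_iY_i-\frac{\E_iY_i^2}3\Big)
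\ge m\Big(\lambda G-\frac{\lambda^2\hat\Delta^2}8\Big).
\end{equation}
If $G>\hat\Delta s$, the right side exceeds $m(4s^2-2s^2)=2ms^2$, and so $p(x)<\delta P(h)q_h(x)$. The sequences on which this happens for some $h$ therefore have total probability at most
\[
\sum_h\sum_x\delta P(h)q_h(x)=\delta\sum_hP(h)\le\delta.\qedhere
\]
\end{proof}

\subsection{Context-Dependent Ranges}\label{app:random}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Choose an integer $n>2\log1/\delta$, and then an integer $J$ with $(1-2^{-n})^J\le\eta$. Split $m=nJ$ positions into $J$ consecutive blocks of length $n$, and let $K\ge2m$. For $i$ in block $j$, set $\Delta_i=K^j$ if no earlier block consists entirely of ones, and set $\Delta_i=1$ otherwise. This is a function of $x_{<i}$.

Define the model by $p_h(0|x_{<i})=2^{-\Delta_i}$. Token $0$ has loss $\Delta_i$ and token $1$ has loss in $[0,1]$, so \eqref{eq:range} holds with $a_i=0$. The two losses differ by some $d_i\in[\Delta_i-1,\Delta_i]$. Thus $\E_iR_i-R_i$ equals $d_i/2$ if $x_i=1$ and $-d_i/2$ if $x_i=0$.

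With probability at least $1-\eta$, some block consists entirely of ones. Let $j$ be the first such block. Every position outside it has $\Delta_i\le K^{j-1}$, so
\[
2mG\ge n(K^j-1)-mK^{j-1},\qquad m\hat\Delta^2\le nK^{2j}+mK^{2j-2}.
\]
Consequently,
\[
\frac{2\sqrt m\,G}{\hat\Delta}\ge\frac{n-(n+m)/K}{\sqrt{n+m/K^2}}.
\]
The right side does not depend on $j$ and tends to $\sqrt n$ as $K\to\infty$. Fix $K$ large enough that it exceeds $\sqrt{2\log1/\delta}$. Then \eqref{eq:main} fails, because it asserts that the left side is at most $\sqrt{2\log1/\delta}$.
\end{proof}

This model is obtained by smoothing the predictor that always outputs $1$, with $\alpha=2^{1-\Delta_i}$. The smoothing formula gives the narrower ranges $d_i\le\Delta_i$, so \eqref{eq:main} fails with those ranges as well.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For each $h$ and each integer $j\ge1$, define $s_{h,j}>0$ by
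\[
e^{-2ms_{h,j}^2}=\frac{\delta P(h)}{j(j+1)}.
\]
Let $q_{h,j}$ be the distribution \eqref{eq:q} with the nonrandom value $\lambda=4s_{h,j}/(j\varepsilon)$. Inequality \eqref{eq:ratio} holds for $q_{h,j}$, since its derivation used only \eqref{eq:range} and the fact that $\lambda$ is a constant.

Suppose that $h$ violates \eqref{eq:random} on $x$, and take $j=k$. Then $\hat\Delta<j\varepsilon\le\hat\Delta+\varepsilon$, and hence $G>j\varepsilon s_{h,j}$. The right side of \eqref{eq:ratio} therefore exceeds $2ms_{h,j}^2$, which gives
\[
p(x)<\frac{\delta P(h)}{j(j+1)}\,q_{h,j}(x).
\]
Summing over $x$, $h$ and $j$, and using $\sum_{j\ge1}\frac1{j(j+1)}=1$, bounds the probability of a violation by $\delta$.
\end{proof}

\end{document}
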